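\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{Recurrence of Aloha with infinitely many users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buffered slotted Aloha with fixed attempt probabilities $p_k$ and independent i.i.d.\ arrival streams of rates $\lambda_1\ge\lambda_2\ge\cdots$. For infinitely many users with rates in the saturation region (for instance, of total at most $1/e$), some choice of attempt probabilities makes the network positive recurrent if and only if
$\sum_{j\le k}\sqrt{\lambda_j\lambda_k}/\log(k+1)<\infty$.
For some of these rates, every such choice has zero saturation throughput.

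For Bernoulli arrivals we prove two further results. When the rates are a fixed factor inside the saturation region, we find the least mean backlog and the least logarithm of the mean return time, up to constants independent of the number of users. For stable infinite networks with $\lambda_k/p_k\to0$, we give a series test that decides recurrence outside a critical case. The rate profile $k^{-2}$ is the borderline for recurrence.

\vspace{0.1in}\noindent\textbf{Key words:} Aloha, infinitely many queues, positive recurrence, null recurrence, optimal backlog.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60J10, 60K25; Secondary: 60K35, 90B18.
\end{abstract}

\section{Introduction}

Suppose that $M$ buffered users share a collision channel, each attempting with a fixed probability. For finite $M$, the stability of this network has been studied since Tsybakov and Mikhailov~\cite{tm}; see \cite{re,an,sz,le}, and \cite{bmp} for the limit of many small users. Ganesan~\cite{ga} asked instead for the region where the whole network returns to the empty state in finite mean time, and bounded that time by an argument whose constants do not involve $M$.

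The two questions separate when $M$ is large or infinite: every queue may be stable while the network never empties again. This paper treats that regime. Our users have individual, summable arrival rates. The model thus differs from the classical infinite population, where every packet belongs to a new user and both Aloha~\cite{fgl} and all backoff protocols~\cite{gl} are unstable.

\subsection*{Channel Model}

There are $M\le\infty$ users. In slot $n$, user $k$ receives $A_k(n)$ packets. The variables $\{A_k(n)\}_n$ are i.i.d.\ with mean $\lambda_k$, where
\[
\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \tau_k:=\sum_{j\ge k}\lambda_j,\qquad \tau_1<1 .
\]
The variables $W_k(n)\in\{0,1\}$ have mean $p_k\in(0,1)$, and all the variables $A_k(n),W_k(n)$ are independent. User $k$ \emph{attempts} in slot $n+1$ if $Q_k(n)\ge1$ and $W_k(n+1)=1$. Let $D_k(n+1)$ indicate that $k$ is the only user to attempt. The queue lengths are given by
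\begin{equation}\label{upd}
Q_k(n+1)=Q_k(n)-D_k(n+1)+A_k(n+1),\qquad Q(0)=0 .
\end{equation}
The backlog $|Q(n)|=\sum_kQ_k(n)$ is finite, so $Q$ is a Markov chain on a countable set. Recurrence refers to the return time $T=\inf\{n\ge1:Q(n)=0\}$. A slot is \emph{idle} if nobody attempts. By monotonicity (Section~\ref{pre}), the limits
\[
\mathcal B=\lim_n\E|Q(n)|,\qquad z=\lim_n\P(\text{slot $n$ is idle})
\]
exist. We call the network \emph{stable} if $\lim_n\P(Q_k(n)=0)>0$ for every $k$.

The saturation throughput of user $k$ is $v_k=p_k\prod_{j\ne k}(1-p_j)$, and the \emph{saturation region} is
\begin{equation}\label{cdef}
\mathcal C=\Big\{\lambda:\ \prod_k(1+t\lambda_k)<t\ \text{ for some }t>0\Big\}.
\end{equation}
For finite $M$, this is the set of $\lambda$ for which some $p$ gives $\lambda_k<v_k$ for all $k$ (compare~\cite{xww}). It contains every $\lambda$ with $\tau_1\le1/e$, as one sees by taking $t=e$.

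The sufficient condition of~\cite{ga} is $\sum_k\lambda_k/v_k<1$. Since $\sum_k v_k\le1$, it forces $\sum_k\sqrt{\lambda_k}<1$. Our first result gives the exact summability condition.

\begin{Theorem}\label{t1}
Let $M=\infty$, with arbitrary arrival laws.

(i) If $Q$ is positive recurrent for some $p$, then
\begin{equation}\label{test}
\sum_{k\ge1}\ \sum_{j\le k}\frac{\sqrt{\lambda_j\lambda_k}}{\log(k+1)}<\infty .
\end{equation}

(ii) If $Q$ is positive recurrent for some $p$ with $\sum_kp_k<\infty$, then $\sum_k\sqrt{\lambda_k}<\infty$.

For $\lambda\in\mathcal C$, the converses of (i) and (ii) both hold.
\end{Theorem}

Suppose that $\lambda\in\mathcal C$ satisfies (\ref{test}) and $\sum_k\sqrt{\lambda_k}=\infty$. Then positive recurrence is attainable, but only with $v_k=0$ for every $k$. No comparison with the fully saturated network can detect this part of the recurrence region.

The next result is a quantitative version that also covers finite networks. Put
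\begin{equation}\label{ndef}
N(\lambda)=\sum_k\sum_{j\le k}\frac{\sqrt{\lambda_j\lambda_k}}{\log(e/\tau_k)} .
\end{equation}

\begin{Theorem}\label{t2}
Let $M\le\infty$ and let the arrivals be Bernoulli. For every $p$,
\[
\min(\mathcal B,\ \log\E T)\ge N(\lambda)/100 .
\]
If $0<\epsilon<1$ and $\lambda/(1-\epsilon)\in\mathcal C$, then there is a $p$ with
\[
\max(\mathcal B,\ \log\E T)\le C_\epsilon\,(1+N(\lambda)),
\]
where $C_\epsilon$ depends only on $\epsilon$.
\end{Theorem}

The vector $p$ is explicit, see (\ref{design}). It applies Kleinrock's square root assignment~\cite{kl} within blocks of users, and doubles the attempt budget from one block to the next.

For comparison, let $p$ satisfy the classical condition $\lambda_k<v_k$ for all $k$, and put $\Pi=\sum_kp_k$. Then $\tau_1\le\Pi e^{1-\Pi}$, so $\Pi$ is bounded in terms of the load. By Lemma~\ref{basic} below and Cauchy--Schwarz, both $\mathcal B$ and $\log\E T$ are at least $(\sum_k\sqrt{\lambda_k})^2/\Pi$. For $\lambda_k=1/(10k^2)$, $k\le M$, this is of order $\log^2M$ or more, whereas the optimum is of order $\log M$.

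We next separate recurrence from transience. For real $s>0$, let
\[
\Phi(s)=\sum_k\lambda_k\min(s,1/p_k).
\]

\begin{Theorem}\label{t3}
Let $M=\infty$ and let the arrivals be Bernoulli. Suppose that the network is stable and $\lambda_k/p_k\to0$. Then $z>0$, and whenever $0<z_-<z<z_+$ there are constants $c,C,\gamma>0$ such that for all $n\ge1$,
\begin{equation}\label{ret}
c\,e^{-\Phi(n)/z_-}\le\P(Q(n)=0)\le C\,e^{-\Phi(\gamma n)/z_+}.
\end{equation}
Hence $Q$ is recurrent if $\sum_ne^{-\Phi(n)/z_-}=\infty$, and transient if $\sum_ne^{-\Phi(n)/z_+}<\infty$.
\end{Theorem}

This is an analogue, for dependent busy periods, of Shepp's criterion~\cite{sh} for covering the line by random intervals. The interaction between the users enters only through $z$.

For a set $J$ of users, let $\lambda_J$ be the corresponding subsequence of rates and $\lambda(J)$ its sum. Define
\[
\kappa=\liminf_{n\to\infty}\ \frac1{\log n}\ \inf_{J\text{ finite}}\big(N(\lambda_J)+n\lambda(J^c)\big).
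\]

\begin{Corollary}\label{cor}
Let $M=\infty$ and let the arrivals be Bernoulli.

(i) If $\kappa>400$, then $Q$ is transient for every $p$.

(ii) If $t$ is as in (\ref{cdef}) and $\kappa<1/(32t)$, then $Q$ is recurrent for some $p$.

(iii) If $k^2\lambda_k\to a\in(0,\infty)$, then the conditions on $\kappa$ in (i) and (ii) can be replaced by $a>1-\tau_1$ and $a<1/t$, respectively.
\end{Corollary}

For small load one can take $1/t=1-\tau_1-O(\tau_1^2)$, so the two thresholds in (iii) agree to first order. As an example, take Bernoulli arrivals with $\lambda\in\mathcal C$ and $\lambda_k$ of order $k^{-2}(\log k)^{-\theta}$. The best behaviour over all $p$ is as follows.
\begin{center}
\begin{tabular}{ll}
$\theta>2$ & positive recurrent, with $\sum_kp_k<\infty$\\
$1<\theta\le2$ & positive recurrent, but only with $\sum_kp_k=\infty$\\
$0<\theta\le1$ & null recurrent\\
$\theta<0$ & transient
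\end{tabular}
\end{center}
Here $J=\{1,\dots,n\}$ shows that $\kappa=0$ for $\theta>0$. The last line follows from (iii) by lowering the rates to $\min(\lambda_k,2k^{-2})$.

Our constructions need $\lambda\in\mathcal C$, while the necessary conditions do not. For finite $M$ it is conjectured that no rate vector outside the closure of $\mathcal C$ can be stabilized (see \cite{re,an,bmp}). We neither use nor settle that conjecture.

Section~\ref{pre} collects preliminaries. Sections~\ref{s1}--\ref{s3} prove the three theorems, and Section~\ref{sc} proves the corollary.

\section{Preliminaries}\label{pre}

Put
\[
r_k=\frac{p_k}{1-p_k},\qquad h(x)=\prod_{k:\,x_k\ge1}(1-p_k),\qquad \Gamma=\sum_k\frac{\lambda_k}{p_k}=\tau_1+\sum_k\frac{\lambda_k}{r_k}.
\]
From state $x$, the next slot is idle with probability $h(x)$, and a nonempty user $k$ succeeds with probability $r_kh(x)$.

We use the standard monotonicity of Aloha \cite{tm,re}. Fix the attempt variables and let $x\le x'$. A user who is nonempty in $x$ and succeeds from $x'$ also succeeds from $x$. So (\ref{upd}) is nondecreasing in the state and in the arrivals. In particular, the \emph{subnetwork} $J$, obtained by deleting all arrivals outside $J$, stays below $Q$.

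Following Loynes~\cite{lo}, index the slots by $\mathbb Z$ and start from the origin at time $-n$. As $n\to\infty$, the process increases to a limit $Q^*(\cdot)$, whose coordinates may be infinite. The limit is a stationary function of an i.i.d.\ sequence and is therefore ergodic. Write $Q^*=Q^*(0)$. Then $z=\E h(Q^*)$ and $\mathcal B=\E|Q^*|$. For every nonnegative nondecreasing $f$ we also have
\begin{equation}\label{mono}
\E f(Q(n+1))\ge\E f(Q(n)).
\end{equation}
Taking $f(x)=x_k$ gives
\begin{equation}\label{bal}
\E D_k(n+1)=r_k\,\E\big[h(Q(n))\ind(Q_k(n)\ge1)\big]\le\lambda_k .
\end{equation}
By bounded convergence, the last inequality also holds with $Q^*$ in place of $Q(n)$. Finally $\P(T=1)\ge1-\tau_1>0$, so $\P(Q(n)=0)\to1/\E T$.

\begin{Lemma}\label{basic}
(a) If $z>\lambda_k/r_k$ for all $k$, then the network is stable.

(b) If the network is stable, then $z>0$, and almost surely each $Q_k^*(\cdot)$ vanishes at some negative time.

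(c) If $\mathcal B<\infty$, or if the network is stable and $\Gamma<\infty$, then $\E T<\infty$.

(d) We always have $\min(\mathcal B,\log\E T)\ge\Gamma$.
\end{Lemma}

\begin{proof}
(a) By (\ref{bal}), $\E[h(Q^*)\ind(Q^*_k=0)]\ge z-\lambda_k/r_k>0$.

(b) We have $\P(Q_k(n+1)=0)\le\P(Q_k(n)=0)\P(A_k(1)=0)+r_k\E h(Q(n))$. Letting $n\to\infty$ gives $r_kz\ge\P(Q_k^*=0)\P(A_k(1)\ge1)>0$. The second claim follows from ergodicity.

(c) In both cases $\P(|Q^*|<\infty)>0$. In the second case this holds because all coordinates are finite by (b), and summing (\ref{bal}) over $k$ shows that only finitely many are nonzero on $\{h(Q^*)>0\}$, an event of positive probability. So there is a finite state $x$ with $\inf_n\P(Q(n)\le x)>0$. From $x$, and hence from every smaller state, the chain is at the origin after $|x|$ slots with probability bounded away from zero. Thus $\lim_n\P(Q(n)=0)>0$.

(d) By (c) we may assume $\E T<\infty$. The one-user subnetworks are independent single queues, with limiting probabilities $(1-\lambda_k/p_k)_+$ of being empty. Hence $\lambda_k<p_k$ for all $k$, $\mathcal B\ge\Gamma$, and $1/\E T\le\prod_k(1-\lambda_k/p_k)\le e^{-\Gamma}$.
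\end{proof}

Divide the users into the finite, possibly empty, blocks
\[
I_m=\{k:\ 2^m\le\log(e/\tau_k)<2^{m+1}\},\qquad m\ge0,
\]
and note that $\lambda(I_m)\le e^{1-2^m}$. Put $\sigma_m=\sum_{k\in I_m}\sqrt{\lambda_k}$ and $N_0=\sum_m2^{-m}\sigma_m^2$.

\begin{Lemma}\label{equiv}
We have $N_0/4\le N(\lambda)\le4N_0$. For $M=\infty$, the sum $N(\lambda)$ is finite if and only if (\ref{test}) holds.
\end{Lemma}

\begin{proof}
Pairs $j\le k$ within one block give the lower bound. With $w_m=2^{-m/2}\sigma_m$, Cauchy--Schwarz gives
\[
N(\lambda)\le\sum_{l\le m}2^{-m}\sigma_l\sigma_m=\sum_{d\ge0}2^{-d/2}\sum_lw_lw_{l+d}\le4N_0 .
\]

Let $s_k=\sum_{j\le k}\sqrt{\lambda_j}$, so that $k\sqrt{\lambda_k}\le s_k\le\sqrt k$. If (\ref{test}) holds, then $s_k^2=O(\log k)$. Hence $\tau_k=O(k^{-1/2})$, and $N(\lambda)<\infty$ by comparison. Conversely, the indices $k$ with $\log(e/\tau_k)\le5\log(k+1)$ contribute at most $5N(\lambda)$ to (\ref{test}). The other indices have $\lambda_k\le\tau_k\le ek^{-5}$, and so $s_k\sqrt{\lambda_k}=O(k^{-2})$.
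\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{s1}

\subsection*{Lower bound for the recurrence region}

The following estimate is in the spirit of the ordered dominant systems of \cite{re,le}. It stays useful when $\sum_kp_k=\infty$.

\begin{Lemma}\label{layers}
Partition the users into sets $J_0,J_1,\dots$, and suppose that each product $H_i=\prod_{k\in J_0\cup\dots\cup J_i}(1+r_k)$ is finite. Let $d_i(x)$ be the probability of a departure from $J_i$ in the finite state $x$. Then
\begin{equation}\label{lay}
H_0\,h(x)\ge1-\sum_{i\ge1}H_i\,d_i(x)\qquad\text{and}\qquad H_0\,z\ge1-\sum_{i\ge1}H_i\,\lambda(J_i).
\end{equation}
\end{Lemma}

\begin{proof}
Let $g_i$ be the probability that no user outside $J_0\cup\dots\cup J_i$ attempts from $x$. Then $g_i\le H_ih(x)$, and $g_i=1$ for large $i$. Moreover
\[
g_i-g_{i-1}\le g_i\sum_{k\in J_i,\ x_k\ge1}p_k\le H_i\,d_i(x).
\]
Summing over $i\ge1$ gives the first inequality. The second follows from it and (\ref{bal}).
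\end{proof}

Let $P=\prod_k(1+t\lambda_k)<t$ and $0<\delta\le1/4$. Choose $m_0\ge0$ with $t\sum_{m>m_0}e^{1/2-2^m/4}\le\delta$, and let $b=\delta2^{-m_0-1}\le1/8$. Define $p$ by
\begin{equation}\label{design}
r_k=t\lambda_k+b\,2^m\frac{\sqrt{\lambda_k}}{\sigma_m},\qquad k\in I_m .
\end{equation}
The product of $1+r_k$ over $I_0\cup\dots\cup I_m$ is at most $P\exp(b2^{m+1})$. Take $J_0=I_0\cup\dots\cup I_{m_0}$ and $J_i=I_{m_0+i}$ for $i\ge1$. Then
\begin{equation}\label{prop}
H_0\le e^\delta P,\qquad\sum_{i\ge1}H_i\sqrt{\lambda(J_i)}\le\delta,\qquad\sum_k\frac{\lambda_k}{r_k}\le\frac{N_0}b .
\end{equation}
For small $\delta$, Lemma~\ref{layers} gives $z\ge(1-\delta)e^{-\delta}/P>1/t\ge\lambda_k/r_k$, so the network is stable. If (\ref{test}) holds, then $\Gamma<\infty$ by (\ref{prop}) and Lemma~\ref{equiv}. Lemma~\ref{basic}(c) now gives the converse of (i).

If $\sum_k\sqrt{\lambda_k}<\infty$, take $r_k=t\lambda_k+b\sqrt{\lambda_k}$ instead, with $b$ so small that $\prod_k(1+r_k)<t$. Again $z>1/t$ and $\Gamma<\infty$, and now $\sum_kp_k<\infty$. This is the converse of (ii).

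\subsection*{Upper bound for the recurrence region}

Suppose that $Q$ is recurrent. We claim that every finite nonempty set $J$ contains a user $k$ with
\begin{equation}\label{trap}
\lambda_k\le p_k\prod_{j\in J\setminus\{k\}}(1-p_j).
\end{equation}
This is the transience criterion of~\cite{ga} applied to the subnetwork $J$, and first moments suffice for it. Indeed, if (\ref{trap}) fails throughout $J$, then the subnetwork moves as a random walk with positive drift in every coordinate for as long as all its queues are nonempty. It can reach states with all queues arbitrarily long. By the strong law, with positive probability they then stay nonempty forever, which contradicts recurrence.

Put $u_k=\log(p_k/\lambda_k)$. By (\ref{trap}), $u_k\ge0$ and $\sum_{j\in J}p_j\le1+\max_{k\in J}u_k$. Hence for all $u\ge0$,
\begin{equation}\label{budget}
\sum_{k:\,u_k\le u}p_k\le1+u,\qquad\sum_{k:\,u_k>u}\lambda_k\le\int_u^\infty(1+v)e^{-v}dv=(2+u)e^{-u}.
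\end{equation}
The second bound follows from the first on writing $\lambda_k=p_k\int_{u_k}^\infty e^{-v}dv$.

\begin{Lemma}\label{cost}
If $Q$ is recurrent, then $N(\lambda_J)\le100\sum_{k\in J}\lambda_k/p_k$ for every set $J$ of users.
\end{Lemma}

\begin{proof}
Subnetworks of a recurrent network are recurrent, so we may let $J$ contain all users. Fix a nonempty block $I_m$, and put $x=2^m$ and $l=\max I_m$. Since $\tau_l>e^{1-2x}$, by (\ref{budget}) the users $k\ge l$ with $u_k\le4x$ have total rate at least
\[
e^{1-2x}-(2+4x)e^{-4x}\ge e^{-2x}.
\]
There are thus at least $e^{-2x}/\lambda_l$ of them, and each contributes at least $e^{-4x}$ to $\Gamma$. Therefore $1/\lambda_l\le e^{6x}\Gamma$.

Let $\Gamma_m=\sum_{k\in I_m}\lambda_k/p_k$. In the sum $\sigma_m$, apply Cauchy--Schwarz to the users with $u_k\le4x$, and use $\sqrt{\lambda_k}\le\lambda_k/\sqrt{\lambda_l}$ for the others. By (\ref{budget}),
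\[
\sigma_m\le\sqrt{(1+4x)\Gamma_m}+(2+4x)e^{-x}\sqrt\Gamma .
\]
Consequently
\[
N_0\le10\,\Gamma+2\,\Gamma\sum_{x=1,2,4,\dots}\frac{(2+4x)^2}{x}e^{-2x}\le22\,\Gamma,
\]
and Lemma~\ref{equiv} finishes the proof.
\end{proof}

If $Q$ is positive recurrent, then $\Gamma<\infty$ by Lemma~\ref{basic}(d). Part (i) follows from Lemmas \ref{cost} and~\ref{equiv}. Part (ii) follows from $(\sum_k\sqrt{\lambda_k})^2\le\Gamma\sum_kp_k$. \qed

\section{Proof of Theorem~\ref{t2}}\label{s2}

\subsection*{Lower bound}

If $\mathcal B$ or $\E T$ is finite, then $Q$ is recurrent by Lemma~\ref{basic}(c). The bound then follows from Lemmas \ref{basic}(d) and~\ref{cost}.

\subsection*{Upper bound}

Under (\ref{design}), a late block can occasionally jam the channel. To show that this adds little to the mean backlog, we need the following estimate, which holds for every $p$. Fix $n$, and write $Y=|Q(n)|$ and $y=\E Y<\infty$.

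\begin{Lemma}\label{rare}
Let the arrivals be Bernoulli, let $J$ be a set of users, and let $d$ be the conditional probability, given $Q(n)$, of a departure from $J$ in slot $n+1$. Then
\[
\E[Yd]\le\sqrt{\lambda(J)}\,(4y+3).
\]
\end{Lemma}

\begin{proof}
We may assume $\ell:=\lambda(J)>0$. Let $X=\sum_{k\in J}Q_k(n)$, and let $\Delta$ denote the increment over slot $n+1$. By independence of the arrivals and (\ref{bal}), $\E(\Delta X)^2\le3\ell$ and $\E(\Delta Y)^2\le3$. Applying (\ref{mono}) to $X^2$ gives
\begin{equation}\label{xd}
\E[Xd]\le\ell\,(y+3/2).
\end{equation}

Let $\alpha=\ell^{-1/2}\ge1$ and $G=(Y-\alpha X)_+$. The function $Y^2-G^2$ is nonnegative and nondecreasing in every queue length. So (\ref{mono}) gives
\[
\E\Delta(G^2)\le\E\Delta(Y^2)\le2y+3 .
\]
By convexity, $\Delta(G^2)\ge2G(\Delta Y-\alpha\Delta X)$, and the conditional mean of the right side is at least $2G(\alpha d-1-\alpha\ell)$. Since $G\le Y$ and $\alpha\ell\le1$, we obtain $\alpha\E[Gd]\le3y+3/2$. Now use $Y\le G+\alpha X$ and (\ref{xd}).
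\end{proof}

We first bound the backlog at the larger rates $\lambda'=\lambda/(1-\epsilon/2)$. They satisfy $\lambda'/(1-\epsilon/2)\in\mathcal C$ and $N(\lambda')\le4N(\lambda)$. The function $P(u)=\prod_k(1+u\lambda'_k)$ is convex, $P(0)=1$, and $P(u)\le(1-\epsilon/2)u$ for some $u>0$. So $t=\min(u,4/\epsilon)$ satisfies $P(t)\le(1-\epsilon/4)t$.

Define $p$ by (\ref{design}) for the rates $\lambda'$, with this $t$ and $\delta=\epsilon/48$. Since $t\le4/\epsilon$, we can choose $m_0$ and $b$ depending only on $\epsilon$. Let $Q'$ be the resulting network, and let $Y$, $y$ and $h$ refer to $Q'(n)$.

Applying (\ref{mono}) to $x_k^2$ gives $r_k\E[Q_k'(n)h]\le\lambda_k'(\E Q_k'(n)+1)$. Since $r_k\ge t\lambda_k'$, summing over $k$ yields
\[
\E[Yh]\le y/t+\sum_k\lambda_k'/r_k .
\]
On the other hand, (\ref{lay}), (\ref{prop}) and Lemma~\ref{rare} give
\[
H_0\,\E[Yh]\ge y-\delta(4y+3).
\]
Here $H_0/t\le e^\delta(1-\epsilon/4)\le1+2\delta-\epsilon/4$. Combining the two estimates, we get
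\[
\frac\epsilon8\,y\le3\delta+t\sum_k\frac{\lambda_k'}{r_k}\le1+\frac{16\,t}{b}N(\lambda).
\]
Thus $y\le C_\epsilon'(1+N(\lambda))$, uniformly in $n$.

Now serve each queue of $Q'$ in order of arrival, and mark every packet independently with probability $\epsilon/2$. The unmarked arrivals are Bernoulli with rates $\lambda$. Let $Q$ be the network that they drive, with the same attempt variables.

By induction on $n$, $Q_k(n)$ is at most the number of unmarked packets in queue $k$ of $Q'(n)$. Indeed $Q\le Q'$, so whenever $k$ succeeds in $Q'$, it either succeeds in $Q$ or is empty there. The marks are independent of $Q'$, so by Jensen's inequality
\[
\E|Q(n)|\le y,\qquad\P(Q(n)=0)\ge\E(\epsilon/2)^Y\ge(\epsilon/2)^y .
\]
Letting $n\to\infty$ gives both upper bounds. \qed

\section{Proof of Theorem~\ref{t3}}\label{s3}

Lemma~\ref{basic}(b) gives $z>0$. The series tests follow from (\ref{ret}), because $\Phi$ is nondecreasing. It remains to prove (\ref{ret}).

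\subsection*{Lower bound}

We compare a typical history with the history obtained by erasing every busy period in progress at time $n$.

Fix $z_-<z_1<z_2<z$. Choose $\eta\in(0,1/4)$ with
\[
(1-2\eta)z_2-\eta-2\eta^2\ge z_1,\qquad(1-\eta^2)z_1\ge z_-,
\]
and then $K$ with $\lambda_k\le\eta^2p_k$ for $k>K$. Let $Z(j)$ be the number of idle slots in $(n-j,n]$. For a constant $R\ge0$, let $E$ be the event that
\begin{equation}\label{good}
Q_k(n)=0\ \ (k\le K),\qquad\sum_{k:\,Q_k(n)\ge1}r_k\le\eta,\qquad Z(j)\ge z_2j-R\ \ (j\le n).
\end{equation}

\emph{Step 1: for some $R$, we have $\P(E)\ge c_0>0$ for all $n$.}
By monotonicity, it suffices to show that the corresponding conditions for $Q^*$ at time $0$, with all $j\ge0$, have positive probability. By the ergodic theorem, the third holds almost surely for some finite $R$. So we need only consider the first two.

With positive probability $h(Q^*)>0$, and then $\sum_kr_k\ind(Q_k^*\ge1)<\infty$. By Lemma~\ref{basic}(b), there are therefore $K_1\ge K$ and $n_1$ such that the following event has positive probability: $\sum_{k>K_1}r_k\ind(Q_k^*\ge1)\le\eta$, and each of the first $K_1$ queues vanishes at some time in $[-n_1,0]$. On this event, setting the arrivals of these $K_1$ users in $(-n_1,0]$ to zero produces the first two conditions. Only finitely many independent variables are changed, and each is zero with positive probability. This proves the claim.

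\emph{Step 2: erasing busy periods.}
Let $\nu_k=\min\{j\ge0:Q_k(n-j)=0\}\le n$, and split $E$ into events $E_\nu$ according to the vector $\nu$. Fix a value of $\nu$ that can occur. The set $V=\{k:\nu_k\ge1\}$ is finite, contains only users $k>K$, and satisfies $\sum_{k\in V}r_k\le\eta$.

Call $A_k(s)$ and $W_k(s)$, for $n-\nu_k<s\le n$, the \emph{window variables}. Let $\mathcal H$ be the $\sigma$-field generated by all other variables. Let $\tilde Q$ be the process with the window variables set to zero, and put
\[
\tilde E_\nu=\{\tilde Q_k(n-\nu_k)=0\text{ for all }k\}\in\mathcal H .
\]
The attempt variable of an empty queue has no effect. Induction on time therefore gives two facts. On $E_\nu$ we have $\tilde Q\le Q$, so $E_\nu\subseteq\tilde E_\nu$. If $\tilde E_\nu$ occurs and all window arrivals are zero, then $Q=\tilde Q$ and $Q(n)=0$. The second fact gives
\begin{equation}\label{erase}
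\P(\tilde E_\nu)\prod_{k\in V}(1-\lambda_k)^{\nu_k}\le\P(Q(n)=0).
\end{equation}

\emph{Step 3: the probability of the busy periods.}
For $1\le s\le n$, let $V_s=\{k\in V:s>n-\nu_k+1\}$ and $\rho_s=\sum_{k\in V_s}r_k\le\eta$. Let $\xi_s=0$ if some user of $V_s$ is empty at time $s-1$. Otherwise let
\[
\xi_s=e^{(1-2\eta)\rho_s\ind(s\text{ is idle})}\prod_{k\in V_s}\frac{\eta^{D_k(s)-A_k(s)}}{1+\lambda_k/\eta}\prod_{k\in V:\ s=n-\nu_k+1}\frac{A_k(s)}{\lambda_k}.
\]
Condition on $\mathcal H$, on all earlier slots, and on the attempt variables in slot $s$ of the users outside $V_s$. We claim that $\xi_s$ has conditional mean at most $1$.

The factors $\eta^{-A_k(s)}/(1+\lambda_k/\eta)$ and $A_k(s)/\lambda_k$ have mean at most $1$, and are independent of each other and of the attempts. If a user outside $V_s$ attempts, the remaining factor equals $1$. If none does, its mean is
\[
1+\Big(e^{(1-2\eta)\rho_s}-1-(1-\eta)\rho_s\Big)\prod_{k\in V_s}(1-p_k)\le1,
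\]
because $e^u\le1+u+u^2$ on $[0,1]$. This proves the claim, and so $\E[\prod_s\xi_s\mid\mathcal H]\le1$.

On $E_\nu$, each $k\in V$ receives a packet in slot $n-\nu_k+1$ and then stays nonempty. Its later arrivals minus its later departures equal $Q_k(n)-1\ge0$. By (\ref{good}), on $E_\nu$ we thus have
\[
\prod_s\xi_s\ge e^{-\eta R}\prod_{k\in V}\frac1{\lambda_k}\exp\Big((\nu_k-1)\big((1-2\eta)z_2r_k-\lambda_k/\eta\big)\Big).
\]
Combine this with $E_\nu\subseteq\tilde E_\nu$, with (\ref{erase}), and with $(1-\lambda_k)^{-1}\le e^{2\lambda_k}$. By the choice of $\eta$ and $K$,
\[
\P(E_\nu)\le e^{\eta R}\,\P(Q(n)=0)\prod_{k\in V}\frac{\lambda_k}{1-\eta^2}\,e^{-z_1p_k(\nu_k-1)}.
\]
Now sum over $\nu$, using $\sum_{0\le j<n}e^{-z_1p_kj}\le1+\min(n,1/p_k)/z_1$. We obtain
\[
c_0\le e^{\eta R}\,\P(Q(n)=0)\,\exp\big(2+\Phi(n)/z_-\big),
\]
which is the lower bound in (\ref{ret}).

\subsection*{Upper bound}

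We prove slightly more, and do not assume stability. Let $q_k\ge p_k$ be any numbers with $\lambda_k/q_k\to0$, and put $\Phi_q(s)=\sum_k\lambda_k\min(s,1/q_k)$. We show that for $z_+>z$ there are $C,\gamma>0$ with
\begin{equation}\label{upq}
\P(Q(n)=0)\le Ce^{-\Phi_q(\gamma n)/z_+}.
\end{equation}

Fix $z<z_1<z_2<z_+$. For large $n_0$, the expected number of idle slots among the first $n_0$ is less than $z_1n_0$. For large $K$, the same holds for the subnetwork $\{1,\dots,K\}$. Run this subnetwork and empty it at every multiple of $n_0$. The resulting process stays below $Q$. Call a slot \emph{free} if it is idle for this process. In $Q$, a user $k>K$ can succeed only in a free slot.

Let $F(j)$ count the free slots in $(n-j,n]$. Queue $k>K$ is nonempty at time $n$ if it has had an arrival and $W_k$ vanishes in all free slots after its last arrival. Given the free slots, these events are independent for different $k$. Hence
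\begin{equation}\label{cover}
\P(Q(n)=0)\le\E\exp\Big(-\sum_{k>K}g_k\Big),\qquad g_k=\sum_{0\le j<n}\lambda_k(1-\lambda_k)^j(1-p_k)^{F(j)}.
\end{equation}

The numbers of free slots in successive periods of length $n_0$ are i.i.d.\ and bounded. By Chernoff's bound, $R=\max_{0\le j\le n}(F(j)-z_1j)$ has an exponential tail, uniformly in $n$. Choose $\eta<1/2$ with $2\eta+(1+\eta)z_1\le z_2$. Then choose $K_1>K$ such that $\lambda_k\le\eta q_k$ for $k\ge K_1$ and $\sup_n\E e^{2R\tau_{K_1}/z_2}<\infty$.

For $k\ge K_1$ with $q_k\le\eta$, we have $1-\lambda_k\ge e^{-2\eta q_k}$ and $1-p_k\ge e^{-(1+\eta)q_k}$. So
\[
g_k\ge\lambda_ke^{-2q_kR}\sum_{0\le j<n}e^{-z_2q_kj}\ge\frac{\lambda_k}{z_2q_k}\big(1-e^{-z_2q_kn}\big)-\frac{2R\lambda_k}{z_2}.
\]
By concavity, there is a $\gamma>0$ with $(1-e^{-z_2x})/z_2\ge\min(1,\gamma x)/z_+$ for all $x\ge0$. The users left out contribute at most $1/\eta+\sum_{k<K_1}\lambda_k/q_k$ to $\Phi_q$. Substituting in (\ref{cover}) proves (\ref{upq}), and $q=p$ gives the theorem. \qed

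\section{Proof of Corollary~\ref{cor}}\label{sc}

\subsection*{Recurrence}

For (ii), start from $r_k^0=t\lambda_k+\delta\lambda_k\tau_k^{-1/2}$. Since $\sum_k\lambda_k\tau_k^{-1/2}\le2$, we can fix $\delta>0$ so that $P_0=\prod_k(1+r_k^0)$ satisfies $(1-\delta)/P_0>1/t$. We add to these values in stages $i=1,2,\dots$, changing finitely many users at each stage.

Let $w_i$ be the total added before stage $i$. Choose $K_i$ beyond all users changed so far, with
\[
P_0\,e^{w_i}\sqrt{\tau_{K_i}}\ \sum_{m\ge0}e^{1/2-2^m/4}\le\delta2^{-i}.
\]
Then choose $n_i\ge e^{iK_i}$ and a finite set $J$ with $N(\lambda_J)+n_i\lambda(J^c)\le(\kappa+1/i)\log n_i$. Form the blocks of the subnetwork $J'=J\cap[K_i,\infty)$, and add to its users the second term of (\ref{design}), with $b=1/8$.

Apply Lemma~\ref{layers}, with $J_0$ the set of users that are never changed, followed by the blocks of stage $1$, those of stage $2$, and so on. Block $m$ of stage $i$ has product at most $P_0e^{w_i+2^m/4}$, and total rate at most $\sqrt{\tau_{K_i}}\,e^{(1-2^m)/2}$. Hence $z\ge(1-\delta)/P_0>1/t$, and the network is stable. Also $\lambda_k/p_k\le\lambda_k+\sqrt{\tau_k}/\delta\to0$.

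By (\ref{ndef}), $N(\lambda_{J'})\le N(\lambda_J)$. So Lemma~\ref{equiv} gives
\[
\Phi(n_i)\le1+K_i+32N(\lambda_J)+n_i\lambda(J^c)\le(32\kappa+o(1))\log n_i .
\]
Thus $\sum_{n\le n_i}e^{-t\Phi(n)}\ge n_ie^{-t\Phi(n_i)}\to\infty$. Theorem~\ref{t3} with $z_-=1/t$ gives recurrence.

For (iii), fix $\beta\in(at,1)$ and let $r_k=t\lambda_k+(\beta/k)\ind(k>K)$. Apply Lemma~\ref{layers} with $J_0=\{1,\dots,K\}$ and $J_i=\{K+i\}$. Here $H_0\le\prod_k(1+t\lambda_k)<t$ and
\[
\sum_{i\ge1}H_i\lambda(J_i)\le t\sum_{k>K}(k/K)^\beta\lambda_k=O(1/K).
\]
So $z>1/t$ for large $K$, and the network is stable. Since $p_k\sim\beta/k$, we have $\Phi(n)\sim(a/\beta)\log n$. Theorem~\ref{t3} with $z_-=1/t$ again gives recurrence.

\subsection*{Transience}

Suppose that $Q$ is recurrent, so that $\lambda_k\le p_k$ and (\ref{budget}) holds.

For (i), use (\ref{cover}) with $K=0$ and all slots free. Since $1-(1-\lambda_k)(1-p_k)\le2p_k$, summing the geometric series gives $g_k\ge\lambda_k\min(n,1/p_k)/4$. Hence $\P(Q(n)=0)\le e^{-\Phi(n)/4}$. Moreover
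\[
\Phi(n)=\inf_{J\text{ finite}}\Big(\sum_{k\in J}\frac{\lambda_k}{p_k}+n\lambda(J^c)\Big),
\]
so Lemma~\ref{cost} gives $\liminf_n\Phi(n)/\log n\ge\kappa/100>4$. The return probabilities are then summable, a contradiction.

For (iii), first note that $z\le1-\tau_1$. Otherwise, since $Q\le Q^*$, the ergodic theorem bounds the departure rate by $1-z<\tau_1$, and $|Q(n)|\to\infty$.

Let $q_k=p_k+k^{-3/2}$, fix $\eta>0$, and put $J=\{k\le n:u_k\le(1+\eta)\log n\}$. By (\ref{budget}),
\[
\sum_{k\le n,\ k\notin J}\sqrt{\lambda_k}\le\frac{2+(1+\eta)\log n}{n^{1+\eta}\sqrt{\lambda_n}}\to0,\qquad\sum_{k\in J}\Big(q_k+\frac1n\Big)\le(1+\eta)\log n+O(1).
\]
In particular $\sum_{k\in J}\sqrt{\lambda_k}\sim\sqrt a\log n$, and Cauchy--Schwarz gives
\[
\Phi_q(n)\ge\sum_{k\in J}\frac{\lambda_k}{q_k+1/n}\ge\Big(\frac a{1+\eta}-o(1)\Big)\log n .
\]
As $a>1-\tau_1\ge z$, we can choose $\eta$ and $z_+$ with $z<z_+<a/(1+\eta)$. Then (\ref{upq}) makes the return probabilities summable, again a contradiction. \qed

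\end{document}
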